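# Exact smoothing of noisy, well spaced data by divided differences of any fixed order in expected polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the least change to $n$ measurements that leaves at most $q$ sign changes in their divided differences of order $r$. The change is measured by a sum of squares, or by a sum of strongly convex terms with Lipschitz derivatives. A characterization theorem leads to a deterministic procedure that, for almost all data, finds and certifies the signs of the differences of the global solution. Let $r$ be fixed, and let the errors be independent with bounded, exponentially decaying densities. Then, uniformly in $q$, the expected work is polynomial in the ratio of the range of the abscissae to their least spacing, and in the parameters of the objective function and the errors. The same holds for fitting a broken line with any number of free knots. The degree of the polynomial is $O(r^2)$, so the bound is a theoretical one.

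*2020 Mathematics Subject Classification.* Primary 41A29, 65D10; Secondary 68Q25.

*Key words and phrases.* Data smoothing, divided differences, global optimization, free knots.

## 1. Introduction

Let $x_1<\dots<x_n$ be given abscissae, and let $\phi_i=f_i+e_i$ be measurements at these points, the $e_i$ being random errors. Fix an order $r$ with $1\le r<n$ and put $m=n-r$. For $y\in\mathbb R^n$ and $1\le j\le m$, let $d_j(y)$ be the divided difference of $y$ on $x_j,\dots,x_{j+r}$. Cullinan and Powell [3] proposed to replace $\phi$ by a nearest member of the set $S$ of vectors whose differences change sign at most $q$ times, zeros being ignored. We call $y^*$ a *best approximation* if it minimizes

$$\Phi(y)=\sum_{i=1}^n h(\phi_i-y_i) \tag{1.1}$$

on $S$. We assume that $h(0)=h'(0)=0$ and that, for a known $\kappa\ge1$,

$$u-v\le h'(u)-h'(v)\le\kappa(u-v),\qquad u\ge v. \tag{1.2}$$

Least squares is the case $\kappa=1$.

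For $r=1$ the calculation separates at the turning points. Demetriou and Powell [7] used this fact to solve the least squares problem by dynamic programming, and Demetriou [5, 6] extended the method to strictly convex $h$. Separation is also available for least squares when $r=2$; see [8], and [10] for one inflection point. These methods rely on the constraints next to a sign change being redundant. For $r\ge3$, the constraints that remain on the two sides still share variables. One can solve a convex problem for each choice of the sign changes, but there are of the order of $n^q$ choices. We know of no earlier exact method for any $r\ge3$ whose work is polynomial in both $n$ and $q$, even on average.

We give such a method for every $r$ by making use of the random errors. We suppose that the $\phi_i$ are independent and that, for some $f\in S$,

$$\text{the density of }\phi_i\text{ at }u\text{ is at most }\ \sigma^{-1}\exp(-|u-f_i|/\tau), \tag{1.3}$$

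the units being chosen so that $|f_i|\le1$ and $\tau\le1$. Normal errors with standard deviation $s$ satisfy (1.3) with $\sigma=\tau=s$. The true function values need not lie in $S$. If each is within $b$ of the corresponding $f_i$, we take $\tau=\max(s,b)$ and $\sigma=s/3$, and the choice $f=0$ is always allowed. Let

$$\rho=\frac{x_n-x_1}{\min_i(x_{i+1}-x_i)},$$

which is $n-1$ for equal spacing. Under (1.2) and (1.3), our procedure determines the sign of every $d_j(y^*)$ in an expected number of operations that is at most

$$C\rho^{8r^2+6}(\kappa\tau/\sigma)^{2r+3}\log(2/\tau), \tag{1.4}$$

whatever the value of $q$. Here and below, $C$ denotes constants that depend only on $r$. An operation is an arithmetic operation, a comparison or an evaluation of $h$. The procedure is not told $f$, $\sigma$ or $\tau$, and it never returns a wrong answer. Once the signs are known, $y^*$ is the unconstrained minimizer of $\Phi$ on a known subspace, which for least squares is given by a linear system.

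The result has three limitations. The exponent in (1.4) is too large for practical use, condition (1.2) is stronger than the strict convexity in [5], and no polynomial bound is claimed for the exact solution of worst case data.

The viewpoint is that of the smoothed analysis of Spielman and Teng [16]. Beier and Vöcking [1] and Röglin and Teng [15] obtained polynomial bounds for discrete problems whose variables have randomly perturbed linear coefficients. Here the errors act on continuous variables, and the discrete choices affect $\Phi$ only indirectly. Refining a dynamic program from coarse to fine is an established idea [14]. So is discretizing a sparse problem [2], which gives approximately feasible and approximately optimal points. Our main step is to bound the expected number of nearly optimal states *independently of the fineness of the discretization*. Its proof uses Minty's change of variables for monotone sets [13], which was applied to general costs in [12].

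In §2 we construct lattices of feasible vectors and characterize the optimal signs in terms of them (Theorem 1). The procedure is given in §3, and the bound (1.4) is proved in §4 (Theorem 3). In §5 we treat rounded measurements and free knots.

## 2. The best approximation and its sign pattern

We may assume that $x_1=0$ and $x_n=1$. Note that $n\le2\rho$. The Euclidean norm is written $\|\cdot\|$.

The *pattern* of $y$ is the word in $\{-,0,+\}^m$ formed by the signs of the $d_j(y)$. We use only the following properties of $S$.

- Membership of $S$ depends only on the pattern.
- The set of allowed patterns is nonempty and is closed under replacing symbols by $0$.
- This set is recognized by a given deterministic finite automaton with $\omega$ states.

For at most $q$ sign changes, we record the last nonzero sign and the number of changes, so $\omega=2q+4$ suffices.

The set $S$ is a finite union of closed convex cones, and $\Phi$ is continuous and tends to infinity with $\|y\|$. Hence a best approximation exists. We write $\Phi^*$ for the least value of $\Phi$ on $S$. Condition (1.2) gives

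$$\tfrac12\|y'-y\|^2\le\Phi(y')-\Phi(y)-\nabla\Phi(y)\cdot(y'-y)\le\tfrac\kappa2\|y'-y\|^2, \tag{2.1}$$

and in particular $\frac12\|\phi-y\|^2\le\Phi(y)\le\frac\kappa2\|\phi-y\|^2$.

We use the standard representation of a vector as a discrete spline; see [17]. For $1\le j\le m+1$, let $p_j$ be the polynomial of degree less than $r$ that interpolates $y$ at $x_j,\dots,x_{j+r-1}$. Comparison of zeros and leading coefficients gives

$$p_{j+1}-p_j=a_j\pi_j,\qquad \pi_j(x)=\prod_{l=1}^{r-1}(x-x_{j+l}),\qquad a_j=(x_{j+r}-x_j)\,d_j(y). \tag{2.2}$$

The map $y\mapsto(p_1,a_1,\dots,a_m)$ is a linear bijection. We call $a_j=a_j(y)$ an *amplitude*, and we call $j$ a *knot* if $a_j\ne0$. Let $v_j$ be the vector with $p_1=0$, $a_j=1$ and all other amplitudes zero. Its components lie in $[0,1]$.

For $J\subset\{1,\dots,m\}$ define

$$V_J=\{y:\ a_j(y)=0\text{ for }j\notin J\},\qquad G_J=\min_{y\in V_J}\Phi(y).$$

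The vectors with a given pattern and knot set $J$ form an open subset of $V_J$. Therefore a vector that minimizes $\Phi$ among the vectors of its own pattern is the minimizer on $V_J$, and its gradient is orthogonal to $V_J$.

The first lemma bounds the conditioning of (2.2). We write $|p|$ for the largest modulus of a coefficient of the polynomial $p$.

**Lemma 1.** *There is an integer $M$, with $1\le M\le C\rho^{r-1}$, that has the following properties.*

(a) *$|p_j|\le M\max_{0\le l<r}|y_{j+l}|$ and $|a_j(y)|\le M\|y\|$.*

(b) *If $b_1,\dots,b_m$ has at most $r-1$ sign changes, then $\max_j|b_j|\le M\,|\sum_jb_j\pi_j|$.*

*Proof.* Part (a) follows from Lagrange's formula, since $a_j$ is the difference of two leading coefficients.

We prove (b) by induction on $r$. Put $p=\sum b_j\pi_j$ and $\bar b=\sum b_j$. As $\bar b$ is the coefficient of $x^{r-1}$ in $p$, we have $|\bar b|\le|p|$. This settles the case of no sign changes, and hence the case $r=1$.

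Otherwise choose $k$ such that $b_k$ and the next nonzero term have opposite signs. Replacing $b_k$ by $b_k-\bar b$ does not increase the number of sign changes, and it makes the sum zero. The partial sums $B_j$ of the new sequence begin and end with zero, so they have at most $r-2$ sign changes. Summation by parts gives

$$p-\bar b\pi_k=\sum_{j<m}B_j(\pi_j-\pi_{j+1})=\sum_{j<m}B_j(x_{j+r}-x_{j+1})\prod_{l=1}^{r-2}(x-x_{j+1+l}).$$

The left side has norm at most $C|p|$, and $x_{j+r}-x_{j+1}\ge1/\rho$. By induction $|B_j|\le C\rho^{r-1}|p|$, and the bound on $b_j$ follows. ∎

In particular, any $r$ of the $\pi_j$ form a basis of the polynomials of degree less than $r$. This provides a local system of coordinates on $V_J$. Divide $J$, from the left, into groups of $r$ consecutive members and a remainder of fewer than $r$ members. The *coordinates* of $y\in V_J$ are

- the coefficients of $p_1$;
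- the coefficients of $p_{j+1}$, for the last member $j$ of each group;
- the amplitudes at the members of the remainder.

For $\delta>0$, let $\Lambda_\delta$ consist of those $y\in S$ whose coordinates, taken with respect to the knot set of $y$, are integer multiples of $\delta$, and whose nonzero amplitudes have modulus at least $\delta$. This set does not depend on $\phi$. The next lemma shows that restriction to $\Lambda_\delta$ causes only a second order increase in $\Phi^*$.

**Lemma 2.** *There is an integer $N$, with $M\le N\le CnM$, that has the following property. For all $y\in S$ and $\delta>0$ there is a vector $y^\delta\in\Lambda_\delta$, with the same pattern as $y$, whose coordinates and components are within $N\delta$ of those of $y$. If $y$ is a best approximation, then*

$$\Phi(y^\delta)\le\Phi^*+K\delta^2,\qquad K=\kappa nN^2. \tag{2.3}$$

*Proof.* Let $J$ be the knot set of $y$. Keeping $p_1$ fixed, increase the modulus of every nonzero amplitude by $(M+1)\delta$. Then round the coordinates in $V_J$ to the nearest multiples of $\delta$. By Lemma 1(b), the rounding changes each amplitude by at most $M\delta$. The resulting vector $y^\delta$ therefore has the pattern of $y$ and belongs to $\Lambda_\delta$.

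In total, $p_1$ has changed by at most $\delta$ and each amplitude by at most $(2M+1)\delta$. By (2.2), all the $p_j$, and hence all coordinates and components, have changed by at most $CnM\delta$.

If $y$ is a best approximation, then $\nabla\Phi(y)$ is orthogonal to $y^\delta-y\in V_J$. Thus (2.3) follows from (2.1). ∎

Define the set of nearly optimal lattice vectors

$$\mathcal N_\delta=\{y\in\Lambda_\delta:\ \Phi(y)\le\Phi^*+2K\delta^2\}.$$

We can now characterize the optimal pattern.

**Theorem 1.** *Let (1.2) hold, and let $\phi\in\mathbb R^n$ and $\delta>0$. The pattern of every best approximation occurs in $\mathcal N_\delta$. If*

$$|G_J-G_{J'}|>2K^2M^2\delta^2\qquad\text{for all }J\ne J', \tag{2.4}$$

*then the best approximation is unique, and no other pattern occurs in $\mathcal N_\delta$.*

*Proof.* The first assertion follows from Lemma 2. Assume (2.4), and let $y^*$ be a best approximation with knot set $J^*$. Then $G_{J^*}=\Phi^*$, which determines $J^*$ and hence $y^*$.

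Let $y\in\mathcal N_\delta$ have knot set $J$. The closure of the set of vectors with the pattern of $y$ is a convex cone in $S$. Let $\hat y$, with knot set $\hat J$, minimize $\Phi$ on this cone. Then $G_{\hat J}=\Phi(\hat y)$ lies between $\Phi^*$ and $\Phi^*+2K\delta^2$. Hence $\hat J=J^*$ and $\hat y=y^*$. The pattern of $y^*$ therefore arises from that of $y$ by replacing symbols by $0$, and it remains to prove that $J=J^*$.

Put $\lambda_j=\nabla\Phi(y^*)\cdot v_j$. Optimality on the cone gives $\lambda_ja_j(y)\ge0$ for $j\in J\setminus J^*$, and convexity gives

$$2K\delta^2\ge\Phi(y)-\Phi^*\ge\sum_{j\in J\setminus J^*}\lambda_ja_j(y).$$

Suppose that $j\in J\setminus J^*$. Since $|a_j(y)|\ge\delta$, we obtain $|\lambda_j|\le2K\delta$. For any $y'\in V_{J^*\cup\{j\}}$, with $a=a_j(y')$, inequality (2.1) and Lemma 1(a) yield

$$\Phi(y')\ge\Phi^*+\lambda_ja+\frac{a^2}{2M^2}\ge\Phi^*-\tfrac12M^2\lambda_j^2.$$

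Thus $0\le G_{J^*}-G_{J^*\cup\{j\}}\le2K^2M^2\delta^2$, contrary to (2.4). ∎

## 3. The procedure

We cut a vector after each group of $r$ knots, and we call the resulting parts links. Precisely, a *link* consists of an integer $t\in[0,m]$, a polynomial $P$ that represents $p_{t+1}$, and $k$ knots $t<j_1<\dots<j_k\le m$ with their nonzero amplitudes, where $0\le k\le r$. Put $P'=P+\sum_la_{j_l}\pi_{j_l}$.

- If $k=r$, the link is *full*, it ends at $t'=j_r$, and its coordinates are the coefficients of $P$ and $P'$.
- If $k<r$, the link is *final*, it ends at $t'=m$, and its coordinates are the coefficients of $P$ and the $k$ amplitudes.

The *type* of the link is $(t,j_1,\dots,j_k)$, so there are at most $n^{r+1}$ types. By (2.2), a link determines $y_{t+1},\dots,y_{t'+r}$ and the symbols of the pattern in positions $t+1,\dots,t'$. Its *cost* is the sum of $h(\phi_i-y_i)$ over $t<i\le t'$ if it is full, and over $t<i\le n$ if it is final.

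Every vector corresponds to exactly one chain of links in which the first link has $t=0$, each later link starts with the pair $(t',P')$ of its predecessor, and only the last link is final. The costs in the chain add up to $\Phi(y)$. A *$\delta$-link* is a link whose coordinates are multiples of $\delta$ and whose amplitudes have modulus at least $\delta$. The members of $\Lambda_\delta$ are the chains of $\delta$-links that have an allowed pattern.

The procedure is as follows.

**Step 0.** Let $\delta_0$ be the least of $1,2,4,\dots$ for which $\delta_0^2\ge4\kappa\|\phi\|^2$, and set $\delta=\delta_0$. Let $E$ contain all $\delta$-links whose coordinates have modulus at most $2N\delta$.

**Step 1.** Calculate the least value $U$ of $\Phi$ over the members of $\Lambda_\delta$ that are composed of links in $E$. Let $E'$ be the set of links that occur in some such member with $\Phi\le U+K\delta^2$.

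**Step 2.** If no two links of $E'$ assign different symbols to the same position, return their common pattern and stop.

**Step 3.** Replace $E$ by the set of all $(\delta/2)$-links that have the same type as some link of $E'$ and coordinates within $2N\delta$ of that link. Halve $\delta$ and go to Step 1.

Step 1 is a shortest path calculation in an acyclic graph. A node consists of a pair $(t,P)$ and a state of the automaton, and each link gives at most one arc for each state. Paths start at $t=0$ in the initial state, and they finish with a final link that leads to an accepting state. A forward and a backward sweep give the length of the shortest path through every arc. Equal nodes and repeated links are identified by sorting. A pass that starts from a list of $\ell$ links therefore takes at most $C\ell(n\omega+\log\ell)$ operations.

**Theorem 2.** *Let (1.2) hold and let $\phi$ be arbitrary. In every pass, each link of $E'$ occurs in a member of $\mathcal N_\delta$. If the procedure stops, then the best approximation is unique and has the returned pattern. The procedure stops in any pass in which (2.4) holds.*

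*Proof.* Let $y$ be any best approximation, and let $y^\delta$ be given by Lemma 2. We show by induction that $E$ contains the links of $y^\delta$.

Since $\Phi(y)\le\Phi(0)$, we have $\|y\|\le2\sqrt\kappa\,\|\phi\|\le\delta_0$. By Lemmas 1 and 2, the coordinates of $y^{\delta_0}$ have modulus at most $2N\delta_0$, which starts the induction. If the assertion holds for $\delta$, then

$$\Phi^*\le U\le\Phi(y^\delta)\le\Phi^*+K\delta^2. \tag{3.1}$$

Hence the links of $y^\delta$ belong to $E'$. The links of $y^{\delta/2}$ have the same types, and their coordinates differ by at most $3N\delta/2$. They are therefore included by Step 3.

Inequality (3.1) also shows that each link of $E'$ occurs in a member of $\mathcal N_\delta$. If the procedure stops, then $y^\delta$, and hence $y$, has the returned pattern. Since the pattern determines a best approximation, uniqueness follows. The last assertion is a consequence of Theorem 1. ∎

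## 4. The expected amount of work

Let $\nu_\delta$ be the number of links that occur in members of $\mathcal N_\delta$, so that $|E'|\le\nu_\delta$. Put

$$Q_0=(1+8M^2\sqrt K)^{2r},\qquad Q=n^{r+1}Q_0\le C\kappa^r\rho^{6r^2-2r+1}.$$

Fix a type, and define

$$I=\{t+1,\dots,t+r\}\cup\{t'+1,\dots,t'+r\}.$$

A link of this type with coordinate vector $\theta$ determines the components $y_I=z(\theta)$, and the map $z$ is linear. Lemma 1 gives $\|\theta\|_\infty\le2M^2\|z(\theta)\|$. As $\theta$ has at most $2r$ entries, the number of $\delta$-links of this type for which $z(\theta)$ lies in a given set of diameter $D$ is at most

$$(1+2M^2D/\delta)^{2r}. \tag{4.1}$$

We begin with two bounds that hold for all data.

**Lemma 3.** *For all $\phi$ and $\delta$,*

$$\nu_\delta\le Q\Big(1+\frac{\sqrt{\Phi^*}}{\sqrt K\,\delta}\Big)^{2r}\qquad\text{and}\qquad\nu_\delta\le3^nQ.$$

*Proof.* Each $y\in\mathcal N_\delta$ satisfies

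$$\|\phi-y\|\le\sqrt{2\Phi^*}+2\sqrt K\,\delta, \tag{4.2}$$

so (4.1) gives the first bound. If $y,y'\in\mathcal N_\delta$ have the same pattern, then their midpoint is in $S$. By (2.1),

$$\Phi^*\le\Phi\big(\tfrac12(y+y')\big)\le\Phi^*+2K\delta^2-\tfrac18\|y-y'\|^2.$$

Thus $\|y-y'\|\le4\sqrt K\delta$. Applying (4.1) to each pattern and type gives the second bound. ∎

The first of these bounds deteriorates as $\delta\to0$, and the second is exponential in $n$. The errors remove both defects. Put $\Gamma=2\tau/\sigma$ and $e=\phi-f$. Integration of (1.3) shows that $\Gamma\ge1$ and $\mathbb E|e_i|^k\le k!\,\Gamma\tau^k$. Hence

$$\mathbb E(1+\|e\|/\tau)^k\le Cn^{k/2}\Gamma,\qquad 2\le k\le2r+1. \tag{4.3}$$

Also $\Phi^*\le\Phi(f)\le\frac\kappa2\|e\|^2$, so Lemma 3 gives

$$\nu_\delta\le Q\kappa^r(1+\|e\|/\tau)^{2r}\qquad\text{if }\sqrt K\,\delta\ge\tau. \tag{4.4}$$

**Lemma 4.** *Under (1.2) and (1.3), for every $\delta>0$,*

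$$\mathbb E\,\nu_\delta\le CQ(\kappa n)^r\Gamma^{2r+1}.$$

*Proof.* By (4.3) and (4.4), we may assume that $\sqrt K\delta<\tau$. Fix a type, and condition on the measurements outside $I$. Let $R$ be the norm of the part of $e$ outside $I$, and let $g$ be the density of $\phi_I$.

Say that the $\delta$-link $\theta$ is *retained at* $u\in\mathbb R^I$ if it occurs in a member of $\mathcal N_\delta$ when $\phi_I=u$. Substituting $w=u+z(\theta)$ separately in each term, we can write the conditional expectation of the number of retained links as

$$\sum_\theta\int\mathbf 1\{\theta\text{ retained at }u\}\,g(u)\,du=\int\sum_{\theta\in T(w)}g(w-z(\theta))\,dw, \tag{4.5}$$

where $T(w)$ is the set of $\theta$ that are retained at $w-z(\theta)$.

We claim that $|T(w)|\le Q_0$. Let $\theta,\theta'\in T(w)$, and let $y,y'$ be vectors that show them to be retained. Put $z=y_I$ and $z'=y'_I$. When $\phi_I=w-z$ we have $\Phi(y)\le\Phi(y')+2K\delta^2$, because $y'\in S$. When $\phi_I=w-z'$ the same inequality holds with $y$ and $y'$ exchanged. On adding the two inequalities, all terms outside $I$ cancel, and we are left with

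$$\sum_{i\in I}\big[h(w_i-2z_i)+h(w_i-2z_i')-2h(w_i-z_i-z_i')\big]\le4K\delta^2.$$

Each bracket is a second difference of $h$ with step $z_i-z_i'$, so by (1.2) it is at least $(z_i-z_i')^2$. Hence $\|z-z'\|\le2\sqrt K\delta$, and the claim follows from (4.1).

Next we bound the terms of the sum. Let $\theta\in T(w)$ and $u=w-z(\theta)$. By (4.2),

$$\|u-z(\theta)\|\le\sqrt\kappa\,(\|u-f_I\|+R)+2\tau.$$

Since $w-2f_I=2(u-f_I)+(z(\theta)-u)$, it follows that

$$\|w-2f_I\|\le3\sqrt\kappa\,(\|u-f_I\|+R+\tau).$$

Condition (1.3) now gives

$$g(u)\le\sigma^{-|I|}\exp\Big\{-\frac1\tau\Big(\frac{\|w-2f_I\|}{3\sqrt\kappa}-R-\tau\Big)_+\Big\}.$$

The integral of the right side over $w$ is at most $C\{\sqrt\kappa\,(R+\tau)/\sigma\}^{|I|}$. As $|I|\le2r$, expression (4.5) is at most $CQ_0\kappa^r\Gamma^{2r}(1+R/\tau)^{2r}$. We take expectations, use (4.3), and sum over the types. ∎

It remains to bound the number of passes. A crude estimate is enough, because $\delta$ decreases geometrically.

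**Lemma 5.** *Under (1.2) and (1.3), the probability that (2.4) fails is at most*

$$3(4\sqrt n\,\Gamma)^nKM^2\delta/\tau.$$

*Proof.* Consider $J\ne J'$, named so that there is a $j\in J\setminus J'$. Put $v=v_j/\|v_j\|$, and let the data move along a line $\phi+\xi v$. Then $G_J$ is constant, because $v\in V_J$.

Let $\mu$ be the squared distance from $v$ to $V_{J'}$. Lemma 1(a) and $\|v_j\|^2\le n$ give $\mu\ge1/(nM^2)$. By (2.1), the function

$$\sum_ih\big((\phi+\xi v-y)_i\big)-\tfrac12\mu\xi^2$$

is jointly convex in $\xi$ and $y\in V_{J'}$. Minimizing over $y$ shows that $G_{J'}-G_J-\frac12\mu\xi^2$ is convex in $\xi$. On each side of the minimizer of $G_{J'}-G_J$, the set where $|G_{J'}-G_J|\le\gamma$ therefore has length at most $2\sqrt{\gamma/\mu}$. For $\gamma=2K^2M^2\delta^2$, the total length is at most $6\sqrt nKM^2\delta$.

The joint density of the data is at most $\sigma^{-n}\exp(-\|e^\perp\|/\tau)$, where $e^\perp$ is the part of $e$ orthogonal to $v$. The integral of this bound over $e^\perp$ is at most $\sigma^{-n}(2\sqrt n\,\tau)^{n-1}$. We multiply the two estimates and sum over at most $4^n$ pairs $J,J'$. ∎

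We come to the main result.

**Theorem 3.** *Let $S$ have the properties listed in §2, and let (1.2) and (1.3) hold. With probability one, the best approximation is unique and the procedure returns its pattern. The expected number of operations is at most*

$$C\,\omega\,\rho^{8r^2+5}(\kappa\tau/\sigma)^{2r+3}\log(2/\tau).$$

*In particular, (1.4) holds for every limit $q$ on the number of sign changes.*

*Proof.* The first assertion follows from Theorem 2 and Lemma 5.

The first pass has at most $Q(4N+1)^{2r}$ links. If the pass for $\delta$ does not stop, the next one starts from a list of at most $(8N+1)^{2r}\nu_\delta$ links. By Lemma 3, the logarithm of either number is at most $C\kappa\rho$. The total work is therefore at most

$$C\omega\kappa\rho N^{2r}\Big(Q+\sum_\delta\nu_\delta\chi_\delta\Big), \tag{4.6}$$

apart from the $O(n+\log\delta_0)$ operations that find $\delta_0$. Here $\delta$ runs through the powers of two, and $\chi_\delta$ indicates that the pass for $\delta$ is made and does not stop.

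The number of passes with $\delta\ge1$ is at most

$$1+\log_2\delta_0\le\delta_0\le C\sqrt{\kappa n}\,(1+\|e\|/\tau).$$

By (4.3) and (4.4), these passes contribute at most $CQ(\kappa n)^{r+1}\Gamma$ to the expectation of the sum in (4.6). The same bound covers the work of finding $\delta_0$.

Now let $\delta=2^{-k}$ with $k\ge1$, and put

$$k_0=\big\lceil\log_2\{3(12\sqrt n\,\Gamma)^nKM^2/\tau\}\big\rceil\le C\kappa\rho^2\Gamma\log(2/\tau).$$

For $k\le k_0$ we use Lemma 4. For $k>k_0$ we use Lemma 5 and the bound $\nu_\delta\le3^nQ$, which give $\mathbb E\,\nu_\delta\chi_\delta\le Q2^{k_0-k}$. Hence

$$\mathbb E\sum_\delta\nu_\delta\chi_\delta\le Ck_0Q(\kappa n)^{r+1}\Gamma^{2r+1}.$$

We substitute this in (4.6), together with $n\le2\rho$, $N\le C\rho^r$ and the bound on $Q$. The resulting exponents of $\rho$, $\kappa$ and $\Gamma$ are $8r^2-r+5$, $2r+3$ and $2r+2$, which proves the stated bound. Finally, for sign changes we may assume that $q<m$, so that $\omega\le C\rho$. ∎

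## 5. Rounded measurements and free knots

Theorem 3 concerns real data and exact arithmetic. For least squares, logarithmically many digits of each measurement are enough to give a polynomial bound with high probability. The proof adapts the isolation argument of [1].

**Theorem 4.** *Let $h(u)=u^2/2$, let the abscissae be rational, let (1.3) hold, and let $0<\beta<1$. There is a constant $c>0$, depending only on $r$, such that the following is true with probability at least $1-\beta$. For every rational vector $\tilde\phi$ with*

$$\|\tilde\phi-\phi\|\le c\,\tau\beta^3\rho^{-4r-2}\Gamma^{-2r-3}, \tag{5.1}$$

*the procedure applied to $\tilde\phi$, followed by the solution of one linear system, gives the exact best approximation to $\tilde\phi$. For fixed $r$, the number of bit operations is polynomial in $\omega$, $\rho$, $\Gamma$, $1/\beta$, $\log(2/\tau)$ and the length of the input.*

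*Proof.* Fix $\delta$ and $j$. Let $H_+$, $H_0$ and $H_-$ be the infima of $\Phi$ over the members of $\Lambda_\delta$ that have the indicated symbol in position $j$. Empty classes are ignored.

The linear functional $a_j$ has a coefficient vector of norm at most $M$, supported on $r+1$ indices. Let the data move at unit speed in the direction of this vector. Since

$$\Phi(y)-\tfrac12\|\phi\|^2=\tfrac12\|y\|^2-\phi\cdot y,$$

the quantity $H_0-\frac12\|\phi\|^2$ is constant. The corresponding quantity for $H_+$ decreases, and that for $H_-$ increases, at a rate of at least $\delta/M$. Two given infima are therefore within $3K\delta^2$ of each other on an interval of length at most $6KM\delta$. We integrate (1.3) over the $r+1$ measurements involved and sum over $j$. The probability that two infima are this close for some $j$ is at most $Cn\Gamma^{r+1}KM\delta/\tau$.

Choose $\delta$ to be the largest power of two that makes this bound at most $\beta/2$. By (4.3), there is also a number $B$, with $1\le B\le C\sqrt{n\Gamma/\beta}$, such that $\|e\|\le B\tau$ with probability at least $1-\beta/2$. Assume that neither exceptional event occurs.

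Put $\zeta=\|\tilde\phi-\phi\|$. We have $\sqrt K\delta\le\tau$, and for small $c$ condition (5.1) implies that $\zeta\le K\delta^2/(10B\tau)\le\tau$. Suppose that the procedure for $\tilde\phi$ has not stopped by the end of the pass for $\delta$. By Theorem 2, for some $j$ two of the infima, calculated for $\tilde\phi$, lie within $2K\delta^2$ above the optimal value for $\tilde\phi$. For each of them $\sqrt{2H}\le(B+3)\tau$.

Now $\sqrt{2H}$ is the distance from the data to a fixed set. Replacing $\tilde\phi$ by $\phi$ therefore changes each of these two infima by at most

$$(B+3)\tau\zeta+\tfrac12\zeta^2\le\tfrac12K\delta^2.$$

They are then within $3K\delta^2$ of each other for $\phi$, which was excluded.

Thus the procedure stops after $O(\log\{2\rho\Gamma/(\beta\tau)\})$ passes. By the first bound of Lemma 3, each pass has polynomially many links. Their coordinates are multiples of $\delta$ of modulus at most $6N\delta_0$, so all amplitudes, costs and path lengths are rational numbers of polynomial length. The final least squares problem on $V_J$ is a rational linear system. ∎

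Our last application uses the freedom in the choice of $S$. A *broken line with $k$ free knots* is a function

$$F(x)=\alpha_0+\alpha_1x+\sum_{l=1}^kc_l(x-\xi_l)_+,$$

where the $\xi_l$ are arbitrary real numbers. Exact fitting by enumeration goes back to Hudson [11]. A pruned dynamic program for knots at the abscissae is given in [9], without a polynomial bound on its work.

**Corollary.** *Under (1.2) and (1.3), the bound (1.4) holds uniformly in $k$ when $S$ is either of the following sets.*

(a) *The vectors that have at most $k$ nonzero differences of order $r$.*

(b) *The vectors of values of broken lines with $k$ free knots, where $r=2$.*

*Proof.* We may assume that $k\le m$. For (a), the automaton counts the nonzero symbols.

For (b), we derive a description of $S$ that is close to the interpolation result of [4]. Call a vector in $\mathbb R^m$ *elementary* if its support is one index, or two adjacent indices that carry the same sign. For $\xi\in[x_i,x_{i+1}]$, the only amplitudes of $(x-\xi)_+$ that can be nonzero are

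$$a_{i-1}=\frac{x_{i+1}-\xi}{x_{i+1}-x_i},\qquad a_i=\frac{\xi-x_i}{x_{i+1}-x_i},$$

indices outside $[1,m]$ being dropped. A knot outside $[x_1,x_n]$ contributes no amplitude. Hence $y\in S$ if and only if $a(y)$ is a sum of at most $k$ elementary vectors.

We show that the summands may be chosen to have disjoint supports. Join two indices when they form the support of a summand, and consider a connected component of the union of the supports. If it has $\ell$ indices, it contains at least $\ell-1$ summands. If it contains at least $\ell$ summands, or if some amplitude in it is zero, we can use one summand for each nonzero amplitude.

Otherwise there is exactly one summand on each adjacent pair. If the amplitudes alternated in sign, then, working from the left, each summand would have the sign of the amplitude at its left index. This is impossible for the last summand, which also has the sign of the last amplitude. So two adjacent amplitudes have the same sign, and $\ell-1$ disjoint summands suffice.

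It follows that $y\in S$ if and only if $\sum\lceil\ell/2\rceil\le k$, where the sum is over the lengths $\ell$ of the maximal runs of equal nonzero symbols in the pattern. This condition is preserved when symbols are replaced by $0$. It is recognized by an automaton with at most $3k+4$ states, which records the count and the sign of any unpaired last symbol. Theorem 3 therefore applies, and the disjoint summands give the knots of an optimal $F$. ∎

The errors enter the main argument through a comparison of two data vectors that differ in at most $2r$ components. This is why the polynomial bound does not depend on the number of sign changes or knots. We do not know whether the dependence on $\rho$ can be replaced by a dependence on $n$ alone, or whether (1.2) can be weakened to strict convexity.
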